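\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\bO}{\overline{\mathcal{O}}}
\newcommand{\pO}{\partial\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sy}{sy}

\title[Switching diffusions at an arbitrary sampling step]
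{Switching diffusions at an arbitrary sampling step: no aliasing and efficient estimation without separated volatilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62M05, 60J60; Secondary 62F12, 47A15}
\keywords{Aliasing, Fisher information, identifiability, low-frequency sampling, Markovian switching}

\begin{document}

\begin{abstract}
We study a reflected diffusion with finitely many regimes, sampled at a fixed step. The regimes may be recorded, partly recorded or hidden. Each regime is reversible on its own, which is no restriction in dimension one. The switching need not be reversible, and the diffusion matrices may coincide. We prove that, for every step, the law of the sample determines the law of the whole continuous path. Under a distinctness condition, which for Ornstein--Uhlenbeck regimes only says that no two regimes are the same, the positions alone determine the number of regimes and all coefficients. In regular parametric models the Fisher information is then nonsingular at every step, and the maximum likelihood estimator is asymptotically normal and efficient.
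\end{abstract}

\maketitle

\section{Introduction}

This paper asks what can be learned about a switching diffusion when the time between observations is fixed and not small. Such a process has a continuous component $X$, whose drift and diffusion coefficient are selected by a finite-state jump process $Z$, the regime; see \cite{YZ}.

In movement ecology, $X$ is the position of an animal and $Z$ its behavior. The regimes are Ornstein--Uhlenbeck (OU) processes in \cite{Bla} and Langevin diffusions in \cite{ML}. For a run-and-tumble particle with thermal noise, $Z$ is the direction of propulsion, and all regimes have the same diffusion matrix. In these applications the sampling step $h$ is set by the recording device, and many switches may take place between two records.

The existing asymptotic theory lets $h$ tend to zero. Cheng and Masuda \cite{CM} observe $(X,Z)$ at the times $jh$, $j\le n$, with $nh\to\infty$ and $nh^2\to0$. They prove asymptotic normality of a Gaussian quasi-likelihood estimator, and they estimate the generator $Q$ of $Z$ consistently from the recorded regimes. Under the same sampling conditions, Cheng \cite{C2} obtains local asymptotic normality with hidden regimes, when the grouping of the regimes by diffusion matrix is locally independent of the parameter. In \cite{C1} the transition operator is estimated at a fixed step, but the step shrinks when the coefficients are recovered from it. Algorithms for exact inference at a fixed step are given in \cite{SF}, and identifiability of discrete-time switching models is studied in \cite{BWL}.

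The obstacle at a fixed step is \emph{aliasing}: different generators $L$ can have the same exponential $e^{hL}$. This happens for linear stochastic differential equations \cite{Phi}. It also happens for three-state Markov chains \cite{Spe}, so that $Q$ cannot in general be estimated from the recorded regimes unless $h$ is restricted \cite{BS}. The usual remedy is reversibility. Then $L$ is the self-adjoint logarithm of the transition operator \cite{HS}, and the low-frequency theory of reflected diffusions \cite{GHR,Nic} rests on this fact. A switching diffusion, however, is typically not reversible, even in dimension one. Its generator can have nonreal eigenvalues. At a \emph{resonant} step two eigenvalues have the same exponential, and then $L$ is not a function of $e^{hL}$ at all. If the regimes are hidden, $e^{hL}$ is not observed either.

We consider reflected switching diffusions in which each regime is reversible on its own, with arbitrary position-dependent switching rates. For every $h>0$, resonant or not, we prove the following.
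\begin{itemize}
\item The law of the sample determines the law of the entire path of $X$ (Theorem \ref{thm:sampling}). The number of regimes may be unknown, and neither stationarity, irreducibility nor any separation of the regimes is assumed.
\item The coefficients are identified under a distinctness condition that allows all diffusion matrices to be equal (Theorem \ref{thm:ident}). In the observation scheme of \cite{CM}, the positions remove the aliasing of $Q$ as soon as no two regimes have the same dynamics.
\item There is no infinitesimal aliasing either. The Fisher information is nonsingular, and the maximum likelihood estimator is efficient (Theorem \ref{thm:mle}). This includes parameter values at which separately parametrized volatilities happen to coincide.
\end{itemize}
We are not aware of a published result of this kind for switching diffusions.

As in the identification theory of finite hidden Markov chains \cite{BK,IAK}, we study the subspaces that are invariant under $e^{hL}$ and under multiplication by functions of the observation. We classify them without taking a logarithm. Lemma \ref{lem:flux} shows that the projection onto such a subspace almost commutes with the spectral projections of the uncoupled diffusions. Its proof starts from the classical Schur-form estimate for nearly Hermitian matrices; see \cite{Kah}. Testing with concentrated kernels then shows that the subspace consists of all functions with values in one fixed subspace of $\C^N$. A doubling argument shows that the semigroup merely moves the latter along a periodic curve.

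Like \cite{GHR,Nic}, we work in a bounded domain. The whole real line, which is the state space in \cite{CM}, is not covered, and we do not study nonparametric rates or computation.

Section \ref{sec:setup} describes the model and the assumptions. Section \ref{sec:ident} gives the identification results and applies them to OU regimes. Section \ref{sec:mle} deals with likelihood inference. The proofs are collected in Section \ref{sec:proofs}.

\section{Model setup}\label{sec:setup}

Let $\cO\subset\R^d$ be a bounded connected open set with smooth boundary and outward unit normal $\nn$. Smooth always means $C^\infty$. We consider the Markov process $(X,Z)$ on $\bO\times S$, $S=\{1,\dots,N\}$, given by
\begin{equation}\label{eq:model}
dX_t=b_{Z_t}(X_t)\,dt+\sqrt{2a_{Z_t}(X_t)}\,dw_t-a_{Z_t}(X_t)\nn(X_t)\,d\Lambda_t ,
\end{equation}
with the following components.
\begin{itemize}
\item $w$ is a $d$-dimensional Wiener process, and $\Lambda$ is the boundary local time that keeps $X$ in $\bO$.
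\item $Z$ jumps from $i$ to $j\ne i$ at rate $q_{ij}(X_t)\ge0$. We put $q_{ii}=-\sum_{j\ne i}q_{ij}$ and $Q=(q_{ij})$.
\item The law of $(X_0,Z_0)$ is arbitrary.
\item A map $\varphi$ from $S$ to a finite set of labels specifies what is recorded of the regime. The regimes are \emph{recorded} if $\varphi$ is injective and \emph{hidden} if it is constant.
\end{itemize}
We fix $h>0$. The \emph{sample} is the sequence
\[
Y_j=(X_{jh},\varphi(Z_{jh})),\qquad j\ge0 .
\]
The \emph{continuous record} consists of the sample together with the whole path $(X_t)_{t\ge0}$.

\begin{assumption}\label{ass:basic}
The functions $a_i,b_i,q_{ij}$ are smooth on $\bO$, the matrices $a_i(x)$ are symmetric and positive definite, and
\begin{equation}\label{eq:gradient}
b_i=\dv a_i-a_i\nabla U_i
\end{equation}
for some smooth functions $U_i$ on $\bO$.
\end{assumption}

Condition \eqref{eq:gradient} says that regime $i$, run without switching, is reversible with respect to $e^{-U_i}dx$. For $d=1$ it always holds, with $U_i'=(a_i'-b_i)/a_i$.

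The model is \emph{irreducible} if the directed graph on $S$ with edges $\{(i,j):i\ne j,\ q_{ij}\not\equiv0\}$ is strongly connected. We call two regimes \emph{similar}, and write $i\sim j$, if
\[
a_i=a_j\ \text{ on all of }\bO
\qquad\text{and}\qquad
\nn\cdot b_i=\nn\cdot b_j\ \text{ on all of }\pO .
\]
The next assumption is not needed for Theorem \ref{thm:sampling}.

\begin{assumption}\label{ass:distinct}
The model is irreducible, and $\varphi(i)\ne\varphi(j)$ whenever $i\ne j$ and $i\sim j$.
\end{assumption}

If the regimes are recorded, this is just irreducibility.

\section{Identification from a single sampling step}\label{sec:ident}

We compare two models on the same domain, with the same step and the same set of labels. The second is marked by tildes. The numbers of regimes and the initial laws may differ. Our main result is the following.

\begin{theorem}\label{thm:sampling}
Let $h>0$, and let both models satisfy Assumption \ref{ass:basic}. If their samples have the same law, then their continuous records have the same law. In particular, $(X_t)_{t\ge0}$ and $(\tilde X_t)_{t\ge0}$ have the same law.
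\end{theorem}

Hence whatever is identifiable by watching the position continuously is identifiable at every step. For the coefficients themselves we have an explicit statement.

\begin{theorem}\label{thm:ident}
Let $h>0$, and let both models satisfy Assumptions \ref{ass:basic} and \ref{ass:distinct}. If their samples have the same law, then $N=\tilde N$ and, after renumbering the regimes, $\varphi=\tilde\varphi$, $a_i=\tilde a_i$, $b_i=\tilde b_i$ and
\[
q_{ij}-\tilde q_{ij}=c_{ij}\,e^{(U_i-U_j)/2},
\]
where the $c_{ij}$ are constants and $c_{ij}=0$ unless $i\sim j$.
\end{theorem}

\begin{corollary}\label{cor:Q}
In Theorem \ref{thm:ident} we also have $Q=\tilde Q$ in each of the following cases.
\begin{enumerate}
\item[(A)] No two different regimes are similar. The regimes may be hidden.
\item[(B)] The regimes are recorded, the rates of both models do not depend on $x$, and the pairs of functions $(a_i,b_i)$, $i\in S$, are all different.
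\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:sharp}
Three examples show the limits of these statements.
\begin{enumerate}
\item \emph{Theorem \ref{thm:sampling} does not extend to the path of $Z$.} Let three regimes have identical coefficients, and let $Z$ move around a triangle at the rates $q_+$ clockwise and $q_-$ counterclockwise. The nonzero eigenvalues of the circulant matrix $Q$ are $-\frac32(q_++q_-)\pm\mathrm{i}\frac{\sqrt3}{2}(q_+-q_-)$. If $q_->c:=2\pi/(\sqrt3h)$, then $(q_++c,q_--c)$ gives the same $e^{hQ}$; compare \cite{Spe}. So some distinctness is needed in (B).
\item \emph{Condition \eqref{eq:gradient} cannot simply be dropped when $d\ge2$.} In the unit disc with $N=1$ and $a_1=I_2$, the drifts $0$ and $(2\pi/h)(-x_2,x_1)$ give the same transition operator at time $h$.
\item \emph{Without Assumption \ref{ass:distinct}, the law of the path need not determine the coefficients.} Take two similar hidden regimes with $b_1\not\equiv b_2$ and strictly positive rates. There is a continuum of models with other drifts and rates whose stationary position processes have the same law. We verify this in Section \ref{sec:proofident}, by an intertwining in the spirit of \cite{RP}.
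\end{enumerate}
\end{remark}

\subsection{An example: Ornstein--Uhlenbeck and run-and-tumble regimes}\label{sec:ou}

Suppose that each $a_i$ is constant and each $U_i$ is a polynomial of degree at most two. This covers the reflected version of the animal movement model
\[
dX_t=\beta_{Z_t}(\gamma_{Z_t}-X_t)\,dt+\sigma_{Z_t}\,dw_t
\]
discussed in \cite{CM}, for which $a_i=\sigma_i^2I_d/2$ and $U_i=\beta_i|x-\gamma_i|^2/\sigma_i^2$. It also covers the run-and-tumble particle $dX_t=v_{Z_t}dt+\sigma\,dw_t$ in a container, for which $U_i=-2v_i\cdot x/\sigma^2$.

In this class, similar regimes are identical. Indeed, if $i\sim j$, then $u=U_i-U_j$ satisfies $\nn\cdot a_i\nabla u=0$ on $\pO$. The function $\nabla\cdot a_i\nabla u$ is constant, and it vanishes by the divergence theorem. Hence $\int_\cO\nabla u\cdot a_i\nabla u\,dx=0$, so that $b_i=b_j$. Thus case (A) applies to all irreducible models in this class that have no repeated regime. Among them, the positions at any one step determine $N$, the drifts, the volatilities and the functions $q_{ij}$, up to renumbering.

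\section{Likelihood inference}\label{sec:mle}

Let the coefficients depend on $\theta\in\Theta$, where $\Theta\subset\R^p$ is compact and convex and contains the true value $\theta^\star$ in its interior. The number $N$ and the map $\varphi$ are fixed.

\begin{assumption}\label{ass:param}\leavevmode
\begin{enumerate}
\item The functions $a_i,U_i,q_{ij}$ are smooth in $(x,\theta)$. For each $\theta\in\Theta$ the model satisfies Assumption \ref{ass:basic}, is irreducible, and starts from its invariant law.
\item No $\theta\ne\theta^\star$ gives the continuous record the same law as $\theta^\star$ does.
\end{enumerate}
\end{assumption}

The second condition would be needed even if the path were observed continuously. It can be checked with Corollary \ref{cor:Q}. Let $\nu_\theta$ be the invariant density of $(X,Z)$, and let $p_\theta$ be its transition density over time $h$. The log-likelihood of $Y_0,\dots,Y_n$ is
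\[
\HH_n(\theta)=\log\sum_{i_0,\dots,i_n}\nu_\theta(X_0,i_0)\prod_{j=1}^n p_\theta(X_{(j-1)h},i_{j-1};X_{jh},i_j),
\]
where the sum is restricted by $\varphi(i_j)=\varphi(Z_{jh})$ for all $j$. Let $\hat\theta_n$ be a measurable maximizer of $\HH_n$ over $\Theta$, and define the Fisher information by
\[
\mathcal I_h(\theta^\star)=\lim_{n\to\infty}n^{-1}\E_{\theta^\star}\big[(\partial_\theta\HH_n(\theta^\star))^{\otimes2}\big].
\]
The existence of the limit is shown in Section \ref{sec:proofmle}. Theorem \ref{thm:ident} has an exact infinitesimal counterpart. For $\eta\in\R^p$, a dot denotes the derivative at $\theta^\star$ in the direction $\eta$.

\begin{proposition}\label{prop:info}
Let $h>0$, let Assumption \ref{ass:param}(1) hold, and let Assumption \ref{ass:distinct} hold at $\theta^\star$. If $\eta^\top\mathcal I_h(\theta^\star)\eta=0$, then $\dot a_i=0$, $\dot b_i=0$ and $\dot q_{ij}=c_{ij}e^{(U_i-U_j)/2}$, where the $c_{ij}$ are constants and $c_{ij}=0$ unless $i\sim j$.
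\end{proposition}

\begin{theorem}\label{thm:mle}
Let $h>0$. Under Assumption \ref{ass:param}, $\hat\theta_n\to\theta^\star$ almost surely.

Suppose in addition that the $p$ partial derivatives of $\theta\mapsto(a_i,b_i,q_{ij})_{i,j}$ at $\theta^\star$ are linearly independent functions of $x$. Suppose also that the model at $\theta^\star$ is in case (A) or (B), where in case (B) the rates are independent of $x$ for all $\theta$. Then $\mathcal I_h(\theta^\star)$ is positive definite, and
\[
\sqrt n\,(\hat\theta_n-\theta^\star)=\mathcal I_h(\theta^\star)^{-1}\mathsf S_n+o_p(1)\xrightarrow{\mathcal L}N\big(0,\mathcal I_h(\theta^\star)^{-1}\big),
\]
where $\mathsf S_n=n^{-1/2}\partial_\theta\HH_n(\theta^\star)$. Moreover, for each $u\in\R^p$,
\[
\HH_n(\theta^\star+u/\sqrt n)-\HH_n(\theta^\star)=u^\top\mathsf S_n-\tfrac12u^\top\mathcal I_h(\theta^\star)u+o_p(1).
\]
Thus the model is locally asymptotically normal and $\hat\theta_n$ is asymptotically efficient.
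\end{theorem}

\begin{corollary}\label{cor:stud}
Under all the conditions of Theorem \ref{thm:mle}, $\hat{\mathcal I}_n=-n^{-1}\partial_\theta^2\HH_n(\hat\theta_n)$ converges almost surely to $\mathcal I_h(\theta^\star)$, and $\sqrt n\,\hat{\mathcal I}_n^{1/2}(\hat\theta_n-\theta^\star)\xrightarrow{\mathcal L}N(0,I_p)$.
\end{corollary}

For instance, for two hidden OU regimes with different drifts, the Wald test of $\sigma_1=\sigma_2$ has its usual null distribution at every step.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

The letter $C$ denotes a constant that may change from line to line. Put
\[
\rho_i=e^{-U_i/2},\qquad \Delta_i=\nabla\cdot a_i\nabla,\qquad \alpha_i(x,\xi)=\xi\cdot a_i(x)\xi,\qquad r_i=\rho_i^{-1}\,\nn\cdot a_i\nabla\rho_i ,
\]
and let $\rho=(\rho_i)_i$ and $r=\diag(r_i)$. A \emph{class} is a maximal set of regimes with the same function $a_i$. Within a class, $r_i-r_j=\nn\cdot(b_i-b_j)/2$. Let $\mathcal A$ consist of the real diagonal matrices $\diag(\alpha_i(x,\xi))$, $(x,\xi)\in\bO\times\R^d$, and $r(x)$, $x\in\pO$. A constant matrix commutes with $\mathcal A$ exactly when its $(i,j)$ entry vanishes unless $i\sim j$.

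On $L^2=L^2(\cO;\C^N)$ define
\[
(Hu)_i=-\Delta_iu_i+\rho_i^{-1}(\Delta_i\rho_i)u_i,\qquad
(\cR u)_i=(\nn\cdot a_i\nabla u_i-r_iu_i)|_{\pO},
\]
with $D(H)=\{u\in W^{2,2}:\cR u=0\}$. Then $H$ is the nonnegative self-adjoint operator with form $\sum_i\int\rho_i^2|a_i^{1/2}\nabla(u_i/\rho_i)|^2dx$ on $W^{1,2}$. Let $K$ be multiplication by the matrix $(\rho_iq_{ij}/\rho_j)$, put $\kappa=\|K\|$, and write
\[
L=-H+K=\diag(\Delta_i)+B(x),\qquad P_t=e^{tL},\qquad P=P_h .
\]
The matrix $B(x)$ is real, with nonnegative off-diagonal entries. By \eqref{eq:gradient}, $L$ is the generator of $(X,Z)$ conjugated by $\diag(\rho_i)$. Regarding a function $f$ on $\bO\times S$ as a multiplication operator, we therefore have $P_t\rho=\rho$ and
\[
\E[f(X_t,Z_t)\mid X_0=x,Z_0=i]=\rho_i(x)^{-1}(P_tf\rho)_i(x).
\]
We use the following standard facts; see \cite{LM} for the elliptic theory.
\begin{enumerate}
\item[(F1)] $H$ has compact resolvent, and $\Phi(t):=\tr e^{-tH}\le C(1+t^{-d/2})$. The eigenvalues of $L$ lie within distance $\kappa$ of $(-\infty,0]$. We have $D(L^k)=\{u\in W^{2k,2}:\cR L^lu=0\text{ for }l<k\}$, with equivalent norms.
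\item[(F2)] Keldysh's theorem \cite[Chapter V]{GK} states that the generalized eigenvectors of a bounded perturbation of a self-adjoint operator with resolvent in a Schatten class span a dense subspace. So their span $\cE$ for $L$ is dense in $L^2$. It consists of smooth functions. Applying powers of the resolvent shows that it is dense in each $D(L^k)$.
\item[(F3)] $P_t$ is strongly continuous on $C(\bO;\C^N)$, and it is analytic in $t>0$ as a bounded operator from $L^2$ to $C(\bO;\C^N)$. Its kernel is smooth on $(0,\infty)\times\bO\times\bO$, jointly with any smooth parameter $\theta$. In an irreducible model the kernel is strictly positive, $0$ is a simple eigenvalue of $L$, and the invariant density is positive and smooth in $(x,\theta)$.
\end{enumerate}
For the dependence on $\theta$, write $P_t=(z-L)^{-k}\{(z-L)^{2k}P_t\}(z-L)^{-k}$ with $z$ large. The middle factor is a Cauchy integral of resolvents of forms with the common domain $W^{1,2}$, so it is smooth in $(t,\theta)$. The outer factors and their adjoints are smooth families of operators $L^2\to W^{2k,2}$. Positivity follows from that of the scalar Neumann kernels by expanding in the number of switches.

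Let $E_\lambda$ be the spectral projection of $H$ for $(-\infty,\lambda]$, and let $E_\lambda^\perp=I-E_\lambda$. With $\|\cdot\|_q$ denoting the Schatten norm, we set, for a bounded operator $A$,
\[
\mathcal N_t(A)=\int_\R te^{-t\lambda}\,\|[A,E_\lambda]\|_2^2\,d\lambda .
\]
The bounds in the first lemma do not involve $h$.

\begin{lemma}\label{lem:flux}
Let $\cV\subset L^2$ be a closed subspace with $P\cV\subset\cV$, and let $\Pi$ be the orthogonal projection onto it. Then, for all $t>0$,
\begin{equation}\label{eq:flux}
\mathcal N_t(\Pi)\le13\kappa te^{\kappa t}\Phi(t).
\end{equation}
Moreover, there is an orthonormal sequence $(e_k)$ in $D(H)$, each member of which lies in $\cV$ or in $\cV^\perp$, such that for all $t>0$,
\begin{equation}\label{eq:energy}
\sum_ke^{-t\langle He_k,e_k\rangle}\ge(1-7\kappa te^{\kappa t})\Phi(t).
\end{equation}
\end{lemma}

\begin{proof}
List the eigenvalues $\lambda_k$ of $L$ with algebraic multiplicity, so that $\tau_k=-\operatorname{Re}\lambda_k$ is nondecreasing. Since $\|e^{-sH}\|_{t/s}=\Phi(t)^{s/t}$, the Dyson series and H\"older's inequality give $\|P_t-e^{-tH}\|_1\le(e^{\kappa t}-1)\Phi(t)$. Lidskii's theorem and Weyl's inequality \cite{GK} give $|\tr P_t|\le\sum_ke^{-t\tau_k}\le\|P_t\|_1$. Hence
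\begin{equation}\label{eq:count}
\Big|\sum_ke^{-t\tau_k}-\Phi(t)\Big|\le(e^{\kappa t}-1)\Phi(t)\le\kappa te^{\kappa t}\Phi(t).
\end{equation}

Orthonormalizing the Jordan chains of $L$ in this order gives an orthonormal sequence $(v_k)$ with $(L-\lambda_k)v_k\in\operatorname{span}\{v_l:l<k\}$. For $l<k$ we have $\langle L^*v_k,v_l\rangle=0$, and so $\langle(L-\lambda_k)v_k,v_l\rangle=\langle(K-K^*)v_k,v_l\rangle$. Bessel's inequality gives $\|(L-\lambda_k)v_k\|\le2\kappa$. As $H$ is self-adjoint,
\begin{equation}\label{eq:schur}
\langle(H-\tau_k)_+v_k,v_k\rangle\le\|(H-\tau_k)v_k\|\le\|(H+\lambda_k)v_k\|\le3\kappa .
\end{equation}
The same construction for $L^*$ gives a sequence $(v_k')$ satisfying \eqref{eq:schur}.

Let $\mathsf P_\lambda$ be the Riesz projection of the compact operator $P$ for the eigenvalues of modulus at least $e^{-h\lambda}$. The ranges of $\mathsf P_\lambda$ and $\mathsf P_\lambda^*$ are spanned by $\{v_k:\tau_k\le\lambda\}$ and $\{v'_k:\tau_k\le\lambda\}$. Let $R_\lambda$ and $R'_\lambda$ be the orthogonal projections onto these ranges. The resolvent of $P$ preserves $\cV$ near infinity, and hence on the whole resolvent set, which is connected. Thus $\mathsf P_\lambda\cV\subset\cV$ and $\mathsf P_\lambda^*\cV^\perp\subset\cV^\perp$. The spaces $\mathsf P_\lambda\cV\oplus\mathsf P_\lambda^*\cV^\perp$ increase with $\lambda$ and have dimension
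\[
\tr(\Pi\mathsf P_\lambda\Pi)+\tr\big((I-\Pi)\mathsf P_\lambda(I-\Pi)\big)=\tr\mathsf P_\lambda=\#\{k:\tau_k\le\lambda\}.
\]
Choose $(e_k)$, each in $\cV$ or $\cV^\perp$, so that $\{e_k:\tau_k\le\lambda\}$ is an orthonormal basis of this space for every $\lambda$. Let $F_\lambda$ be the orthogonal projection onto it. Then $F_\lambda$ commutes with $\Pi$, and $F_\lambda\le R_\lambda+R_\lambda'$.

Put $d_k=\langle(H-\tau_k)_+e_k,e_k\rangle=\int_{\tau_k}^\infty\|E_\mu^\perp e_k\|^2d\mu$. By \eqref{eq:schur},
\[
\sum_{\tau_k\le\lambda}d_k=\int_\R\tr(E_\mu^\perp F_{\mu\wedge\lambda})\,d\mu
\le\int_\R\tr\big(E_\mu^\perp(R_{\mu\wedge\lambda}+R'_{\mu\wedge\lambda})\big)\,d\mu
\le6\kappa\,\#\{k:\tau_k\le\lambda\}.
\]
Integrating against $te^{-t\lambda}d\lambda$ and using \eqref{eq:count}, we get
\begin{equation}\label{eq:excess}
\sum_ke^{-t\tau_k}d_k\le6\kappa e^{\kappa t}\Phi(t).
\end{equation}
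Since $e^{-t\langle He_k,e_k\rangle}\ge e^{-t\tau_k}(1-td_k)$, this and \eqref{eq:count} prove \eqref{eq:energy}. Finally,
\[
\|[\Pi,E_\lambda]\|_2^2=\|[\Pi,E_\lambda-F_\lambda]\|_2^2\le\|E_\lambda-F_\lambda\|_2^2=\tr E_\lambda-\tr F_\lambda+2\tr(E_\lambda^\perp F_\lambda).
\]
Therefore $\mathcal N_t(\Pi)\le\Phi(t)-\sum_ke^{-t\tau_k}+2t\sum_ke^{-t\tau_k}d_k$, and \eqref{eq:flux} follows from \eqref{eq:count} and \eqref{eq:excess}.
\end{proof}

We call a closed subspace of $L^2$ \emph{admissible} if it is invariant under $P$ and under multiplication by smooth scalar functions of $x$. For a subspace $V\subset\C^N$, let $L^2(V)$ and $C(V)$ be the spaces of square integrable and of continuous $V$-valued functions on $\bO$.

\begin{lemma}\label{lem:rigid}
Every admissible subspace equals $L^2(V)$ for some $\mathcal A$-invariant subspace $V\subset\C^N$.
\end{lemma}

\begin{proof}
The projection $\Pi$ commutes with scalar multiplications, so it is multiplication by a bounded measurable matrix $(\Pi_{ij}(x))$. We must show that this matrix is constant and commutes with $\mathcal A$.

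\emph{Step 1: a trace estimate.} Let $A$ be multiplication by a bounded matrix function, with $\mathcal N_t(A)\le Cte^{\kappa t}\Phi(t)$ for all $t>0$. Let $\mu_k$ be the eigenvalues of $H$, and denote matrix elements in an orthonormal eigenbasis by superscripts. Then
\[
\mathcal N_t(A)=\sum_{k,l}|A^{kl}|^2|e^{-t\mu_k}-e^{-t\mu_l}| .
\]
For small $\varepsilon>0$ put $J=(1+\varepsilon^2H)^d$ and $J_k=(1+\varepsilon^2\mu_k)^d$. Averaging over $t$ with the gamma law of shape $2d$ and scale $\varepsilon^2$ gives $\sum|A^{kl}|^2|J_k^{-2}-J_l^{-2}|\le C\varepsilon^{2-d}$. Since $|J_k^2-J_l^2|\ge\varepsilon^2|\mu_k-\mu_l|$,
\[
\sum_{k,l}|A^{kl}|^2\,|\mu_k-\mu_l|\,(J_kJ_l)^{-2}\le C\varepsilon^{-d}.
\]
If $T$ has a smooth kernel with compact support in $\cO\times\cO$, then $[H,T]^{kl}=(\mu_k-\mu_l)T^{kl}$. Two applications of the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:test}
|\tr(A^*[H,T])|^2\le C\varepsilon^{-d}\,\|JTJ\|_2\,\|J[H,T]J\|_2 .
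\end{equation}

\emph{Step 2: concentrated kernels.} Fix $i,j$, $\psi\in C_c^\infty(\cO)$ and $\chi\in C_c^\infty(\R^d)$. Let $T$ have a single nonzero block, the $(i,j)$ one, with kernel $\varepsilon^{-d}\psi(x)\chi(z)$, where $z=(x-y)/\varepsilon$. The kernel of $-[H,T]$ is
\begin{align*}
&\varepsilon^{-d-2}\psi(x)\tr\{(a_i(x)-a_j(y))\nabla^2\chi(z)\}\\
&\quad+\varepsilon^{-d-1}\big\{2a_i(x)\nabla\psi(x)+\psi(x)(\dv a_i(x)+\dv a_j(y))\big\}\cdot\nabla\chi(z)+\varepsilon^{-d}c(x,y)\chi(z),
\end{align*}
with $c$ smooth. Consider kernels $\varepsilon^{-d}g_\varepsilon(x,z)$ where the $g_\varepsilon$ have a common compact support in $\cO\times\R^d$ and each of their derivatives is bounded uniformly in $\varepsilon$. These have Hilbert--Schmidt norm $O(\varepsilon^{-d/2})$, and they keep their form when multiplied by $1+\varepsilon^2H$ on either side. Both $T$ and $\varepsilon^2[H,T]$ are of this form, and so is $\varepsilon[H,T]$ if $a_i\equiv a_j$. By \eqref{eq:test}, $\tr(A^*[H,T])$ is $O(\varepsilon^{-d-1})$ in general, and $O(\varepsilon^{-d-1/2})$ if $a_i\equiv a_j$.

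This trace is the integral of $\overline{A_{ij}(x)}$ against the kernel of $[H,T]$ at $y=x$. So the coefficient of $\varepsilon^{-d-2}$ vanishes for all $\psi$ and $\chi$, which means that $(a_i-a_j)A_{ij}=0$ almost everywhere. If $a_i\equiv a_j$, the coefficient of $\varepsilon^{-d-1}$ vanishes too:
\[
\int_\cO\overline{A_{ij}}\,\dv(\psi a_i\xi)\,dx=0\qquad\text{for all }\xi\in\R^d .
\]
The fields $\psi a_i\xi$ span $C_c^\infty(\cO;\R^d)$, so $A_{ij}$ is then constant.

By \eqref{eq:flux}, these conclusions apply to $A=\Pi$. They also apply to $A=I_i\Pi I_j\Pi I_i=|\Pi_{ij}|^2I_i$, where the $I_i$ are the coordinate projections, because these commute with $E_\lambda$. Hence $|\Pi_{ij}|$ is constant. If this constant is not zero, then $a_i\equiv a_j$, and so $\Pi_{ij}$ is constant. Thus $\Pi$ is a constant matrix, block diagonal with respect to the classes.

\emph{Step 3: the boundary.} The matrix $\Gamma=[r,\Pi]$ is also block diagonal. Both $e_k$ and $\Pi e_k$ belong to $D(H)$, so $\Gamma e_k=0$ on $\pO$. For $\gamma>0$, let $H_\gamma$ be obtained by adding $\gamma\int_{\pO}|\Gamma u|^2$ to the form of $H$. Its boundary condition is $\cR u+\gamma\Gamma^*\Gamma u=0$. The two forms agree at each $e_k$, so Jensen's inequality and \eqref{eq:energy} give
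\begin{equation}\label{eq:robin}
\Phi(t)-\tr e^{-tH_\gamma}\le\Phi(t)-\sum_ke^{-t\langle He_k,e_k\rangle}\le Ct^{1-d/2},\qquad t\le1,
\end{equation}
with $C$ independent of $\gamma$.

We recall a theorem of Branson and Gilkey \cite{BG}. Consider an operator of Laplace type acting on vector-valued functions on a compact $d$-dimensional Riemannian manifold. Impose $\partial_\nu u+\Sigma u=0$ on the boundary, where $\nu$ is the outward unit normal and $\Sigma$ is a smooth matrix function. Then the heat trace is $(4\pi t)^{-d/2}(c_0+c_1t^{1/2}+c_2t+o(t))$ as $t\to0$, and $c_0$, $c_1$ and $c_2+2\int_{\partial}\tr\Sigma$ do not depend on $\Sigma$.

Apply this to each class, with the metric $a_i^{-1}$. The left-hand side of \eqref{eq:robin} equals $(c\gamma+o(1))t^{1-d/2}$, where $c$ does not depend on $\gamma$ and is positive unless $\Gamma\equiv0$. As $\gamma$ is arbitrary, $\Gamma\equiv0$.
\end{proof}

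The disjoint union of two models, with no switching between them, again satisfies Assumption \ref{ass:basic}. We use this to pass from time $h$ to all times. Fix $x_0\in\cO$ and put $B_0=B(x_0)$.

\begin{lemma}\label{lem:rotate}
Let $L^2(V)$ be admissible, and put $V_t=e^{tB_0}V$ for $t\in\R$.
\begin{enumerate}
\item Each $V_t$ is invariant under $\mathcal A'=\mathcal A\cup\{B(x)-B_0:x\in\bO\}$.
\item $P_tL^2(V_s)\subset L^2(V_{s+t})$ for all $t\ge0$ and $s\in\R$.
\item $V_h=V$, and $PL^2(V)$ is uniformly dense in $C(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $\cV=L^2(V)$. In the union of two copies of the model, consider the closed subspace
\[
\cV'=\{(u,v):u\in\cV,\ v-Bu\in\cV\}.
\]
Its elements with $u\in D(H)$ are dense in it, since smooth $V$-valued functions of compact support are dense in $\cV$. For $u\in\cV\cap D(H)$ we have $Lu-Bu\in\cV$ by Lemma \ref{lem:rigid}, so the second condition is equivalent to $v-Lu\in\cV$. In this form it is preserved by $P\oplus P$, because $P$ commutes with $L$. Hence $\cV'$ is admissible, and $\cV'=L^2(V')$ by Lemma \ref{lem:rigid}. It follows that
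\[
V'=\{(u,v):u\in V,\ v-B(x)u\in V\}
\]
for almost all $x$, and by continuity for all $x$. Therefore $(B(x)-B_0)V\subset V$, and $V$ is $\mathcal A'$-invariant.

For $A\in\mathcal A'$ put $A_0=A$ and $A_{m+1}=[A_m,B_0]$. We show by induction on $m$, for all models and all admissible subspaces at once, that $A_mV\subset V$. The case $m=0$ has just been proved. The statement for $m$, applied to $\cV'$, says that $A_m\oplus A_m$ preserves $V'$. For $u\in V$ we have $(u,B_0u)\in V'$, so $(A_mu,A_mB_0u)\in V'$. This means that $A_{m+1}u\in V$. Summing the exponential series gives $e^{-tB_0}Ae^{tB_0}V\subset V$.

(2) The matrices in $\mathcal A$ are Hermitian, so they commute with the orthogonal projection onto $V_s$. This projection therefore commutes with the self-adjoint operator $\diag(\Delta_i)$ on $D(H)$. By (1) and the Dyson series, $e^{t(L-B_0)}$ preserves $L^2(V_s)$ for every $s$. The claim now follows from Trotter's formula $P_t=\lim_n(e^{t(L-B_0)/n}e^{tB_0/n})^n$.

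(3) By (2), $P\cV\subset C(V_h)\cap C(V)$. Let $\ell$ be a continuous linear functional on $C(\C^N)$ that vanishes on $P\cV$, and let $v\in C(V_h)$. The function $t\mapsto\ell(P_te^{-tB_0}v)$ is analytic for $t>0$ and continuous at $0$. It vanishes for $t\ge h$, since then $P_{t-h}e^{-tB_0}v\in\cV$ by (2). Hence $\ell(v)=0$. By the Hahn--Banach theorem, the uniform closure of $P\cV$ is $C(V_h)$. So $V_h\subset V$, and the dimensions are equal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sampling}}

We work in the disjoint union of the two models, and we write $\rho$, $P_t$ and $\varphi$ for its objects. For continuous $u$ let
\[
\ell(u)=\E\big[(u_{Z_0}/\rho_{Z_0})(X_0)\big]-\E\big[(u_{\tilde Z_0}/\rho_{\tilde Z_0})(\tilde X_0)\big].
\]
For $0=t_0<\dots<t_m$, the difference between the expectations of $\prod_lf_l(X_{t_l},Z_{t_l})$ in the two models is
\begin{equation}\label{eq:fdd}
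\ell(f_0P_{t_1-t_0}f_1\cdots P_{t_m-t_{m-1}}f_m\rho).
\end{equation}
A \emph{word} is a function $f_0Pf_1\cdots Pf_m\rho$, where $m\ge0$ and the $f_l$ are real smooth functions of $(x,\varphi(i))$. By hypothesis, $\ell$ vanishes on all words. The closed span of the words in $L^2$ is admissible, so it equals $L^2(V)$ for some $V$. The space $V$ is also invariant under the label projections $\diag(I_{\{\varphi(i)=y\}})$.

Since $P$ maps words to words and is bounded from $L^2$ to $C(\C^N)$, the functional $\ell$ vanishes on $PL^2(V)$. By Lemma \ref{lem:rotate}(3), it vanishes on $C(V)$. Also, $\rho=P_t\rho\in C(V_t)$ for $t\ge0$, and hence for all real $t$ by periodicity.

Now take arbitrary times in \eqref{eq:fdd}. Let $f_l$ be a continuous function of $(x,\varphi(i))$ if $t_l$ is a multiple of $h$, and of $x$ alone otherwise. In the first case $V_{-t_l}=V$, so in both cases $f_l$ preserves $C(V_{-t_l})$. By Lemma \ref{lem:rotate}(2) and backward induction on $l$,
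\[
f_lP_{t_{l+1}-t_l}f_{l+1}\cdots f_m\rho\in C(V_{-t_l}).
\]
For $l=0$ this shows that \eqref{eq:fdd} vanishes. The continuous records thus have the same finite-dimensional distributions. \qed

\subsection{Proofs of Theorem \ref{thm:ident} and Corollary \ref{cor:Q}}\label{sec:proofident}

We keep the space $V$ from the preceding proof. Call $(a_i,r_i,\varphi(i))$ the type of regime $i$. As $V$ is invariant under $\mathcal A$ and the label projections, it is the direct sum of its intersections with the coordinate subspaces of the types. By Assumption \ref{ass:distinct}, each type contains at most one regime from each model.

The space $V$ contains the positive vector $\rho(x)$ for every $x$. By (F3), $\ell\circ P$ is integration against a continuous vector function that is positive on $S$ and negative on $\tilde S$. The values of this function are orthogonal to $V$. Hence every type contains exactly one regime from each model, and the corresponding summand of $V$ is one-dimensional.

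After renumbering, we have $N=\tilde N$, $\varphi=\tilde\varphi$ and $a_i=\tilde a_i$, and $\tilde\rho_i/\rho_i$ is constant. So $b_i=\tilde b_i$. Adding constants to the $\tilde U_i$, we may suppose that $\tilde\rho_i=\rho_i$. Then $V=\{(v,v):v\in\C^N\}$.

Let $B$ and $\tilde B$ now refer to the separate models. Lemma \ref{lem:rotate}(1) at $t=0$ shows that
\[
c:=B(x)-\tilde B(x)=\big(\rho_i(q_{ij}-\tilde q_{ij})/\rho_j\big)_{i,j}
\]
is constant. For $A\in\mathcal A$, the same lemma gives $e^{-tB_0}Ae^{tB_0}=e^{-t\tilde B_0}Ae^{t\tilde B_0}$. Differentiating at $t=0$, we find $[A,c]=0$. This proves Theorem \ref{thm:ident}.

Case (A) of Corollary \ref{cor:Q} is immediate. In case (B), if $i\ne j$ and $i\sim j$, then $b_i\not\equiv b_j$, so $U_i-U_j$ is not constant. As $q_{ij}-\tilde q_{ij}$ is constant, $c_{ij}=0$. \qed

\medskip
We also verify Remark \ref{rem:sharp}(3). For a real constant matrix $G$ close to $I_2$, the vector $\tilde\rho=G\rho$ and the off-diagonal entries of $\tilde B=GBG^{-1}$ are positive. Put $\tilde U_i=-2\log\tilde\rho_i$, and $\tilde q_{ij}=\tilde B_{ij}\tilde\rho_j/\tilde\rho_i$ for $i\ne j$. Since $a_1=a_2$, $r_1=r_2$ and $L\rho=0$, this model has $\tilde L=GLG^{-1}$ with the same boundary condition. The matrix $G$ commutes with scalar multiplications and matches the normalized left and right null vectors of $L$ and $\tilde L$. So the stationary position processes have the same law. As $\rho_1/\rho_2$ is not constant, the drifts vary with the ratios $G_{12}/G_{11}$ and $G_{21}/G_{22}$.

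\subsection{Proofs of Theorem \ref{thm:mle} and Corollary \ref{cor:stud}}\label{sec:proofmle}

We follow the usual scheme for hidden Markov models \cite{BP,BRR,DMR}. Identifiability and nonsingularity of the information, which that scheme takes as inputs, come from Theorem \ref{thm:sampling} and Proposition \ref{prop:info}.

\subsubsection{Consistency}

By (F3), $\nu_\theta$ and $p_\theta$ are bounded above and away from zero, and their $\theta$-derivatives are bounded. For a one-sided sequence $y=(y_j)_{j\le0}$, let $g_m(\theta;y)$ be the logarithm of the conditional density of $y_0$ given $y_{-m},\dots,y_{-1}$.

The filters at time $-1$ that enter $g_m$ and $g_{m+1}$ arise from two positive vectors, at bounded Hilbert projective distance, through the same $m-1$ matrices. The entries of these matrices are bounded above and away from zero. Birkhoff's contraction theorem therefore gives $|g_{m+1}-g_m|\le C\varrho^m$ for some $\varrho<1$, uniformly in $\theta$ and $y$. Differentiating the products in the likelihood gives $\|g_m\|_{C^3(\Theta)}\le C(m+1)^3$. By the interpolation inequality $\|u\|_{C^2}\le C\|u\|_{C^0}^{1/3}\|u\|_{C^3}^{2/3}$, the $g_m$ converge geometrically fast in $C^2(\Theta)$ to a limit $g$, uniformly in $y$. A similar device is used in \cite{C2}.

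Extend $(Y_j)$ to a two-sided stationary sequence, which is ergodic by Doeblin's condition. Then
\begin{equation}\label{eq:approx}
\sup_n\Big\|\HH_n-\sum_{j=0}^ng(\cdot\,;Y_{\le j})\Big\|_{C^2(\Theta)}\le C .
\end{equation}
By the ergodic theorem, $n^{-1}\HH_n\to\HH:=\E_{\theta^\star}g(\cdot\,;Y_{\le0})$ in $C^2(\Theta)$ almost surely.

The function $e^{g(\theta;y)}$ is a probability density in $y_0$. At $\theta^\star$ it is the conditional density given the infinite past. So $\HH(\theta^\star)-\HH(\theta)$ is a mean Kullback--Leibler divergence. If it is zero, then $g(\theta;Y_{\le0})=g(\theta^\star;Y_{\le0})$ almost surely, and \eqref{eq:approx} bounds $|\HH_n(\theta)-\HH_n(\theta^\star)|$ uniformly in $n$. The two laws of the sample are then equivalent, and since both are ergodic, they are equal. Theorem \ref{thm:sampling} and Assumption \ref{ass:param}(2) give $\theta=\theta^\star$. Thus $\theta^\star$ is the only maximizer of $\HH$, and $\hat\theta_n\to\theta^\star$ almost surely.

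\subsubsection{Asymptotic normality}

Differentiate the identity $\int e^gdy_0=1$ twice. This shows that the variables $\partial_\theta g(\theta^\star;Y_{\le j})$ form a bounded stationary ergodic martingale difference sequence with covariance $-\partial_\theta^2\HH(\theta^\star)$. By \eqref{eq:approx}, the limit defining the information exists, and
\begin{equation}\label{eq:info}
\mathcal I_h(\theta^\star)=\E_{\theta^\star}\big[(\partial_\theta g(\theta^\star;Y_{\le0}))^{\otimes2}\big]=-\partial_\theta^2\HH(\theta^\star).
\end{equation}
The martingale central limit theorem gives $\mathsf S_n\xrightarrow{\mathcal L}N(0,\mathcal I_h(\theta^\star))$.

If $\eta^\top\mathcal I_h(\theta^\star)\eta=0$, then Proposition \ref{prop:info} and the argument for Corollary \ref{cor:Q} give $\dot a_i=0$, $\dot b_i=0$ and $\dot Q=0$. Hence $\eta=0$, and $\mathcal I_h(\theta^\star)$ is positive definite. The remaining assertions of Theorem \ref{thm:mle} and Corollary \ref{cor:stud} follow from Taylor's formula, consistency, and the uniform convergence of $n^{-1}\partial_\theta^2\HH_n$ to the continuous function $\partial_\theta^2\HH$. \qed

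\subsection{Proof of Proposition \ref{prop:info}}

The difficulty lies in the resonant steps, at which the derivative of the exponential map is not injective. We need an auxiliary lemma on differential operators.

All differential operators have matrix coefficients that are smooth on $\bO$. We also write $L$ for the differential expression, and we put $\delta M=[L,M]$. If $M$ has order at most $m$, its symbol $\sy_m(M)$ is obtained by replacing $\nabla$ with $\xi$ in the terms of order $m$. Let
\[
\cX_i=\partial_\xi\alpha_i\cdot\partial_x-\partial_x\alpha_i\cdot\partial_\xi .
\]
The integral curves of $\cX_i$ project to the geodesics of the metric $a_i^{-1}$. At a boundary point, we call a function of $\xi$ \emph{$i$-even} or \emph{$i$-odd} according to its parity under the reflection
\[
\xi\mapsto\xi-2\,\frac{\nn\cdot a_i\xi}{\nn\cdot a_i\nn}\,\nn .
\]
This reflection preserves $\alpha_i$, Lebesgue measure and the tangential part of $\xi$, and it reverses the sign of $\nn\cdot a_i\xi$. If $f$ is smooth and grows, with its first derivatives, at most polynomially in $\xi$, the divergence theorem gives
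\begin{equation}\label{eq:div}
\int_\cO\!\int_{\R^d}(\cX_if)\,e^{-\alpha_i}=2\int_{\pO}\!\int_{\R^d}(\nn\cdot a_i\xi)\,f\,e^{-\alpha_i}.
\end{equation}
Applying this to $f\,\overline{\cX_if}$, we see that
\begin{equation}\label{eq:descent}
\text{if $f$ and $\cX_if$ are $i$-even and $\cX_i^2f=0$, then $\cX_if=0$.}
\end{equation}

\begin{lemma}\label{lem:symbol}
Let $\mathfrak F$ be a finite-dimensional space of differential operators that map $\cE$ into itself, and suppose that $\delta\mathfrak F\subset\mathfrak F$. Let $M\in\mathfrak F$ have order at most $m$, and put $s=\sy_m(M)$.
\begin{enumerate}
\item We have $s_{ij}=0$ unless $a_i\equiv a_j$. Each $s_{ij}$ is $i$-even and satisfies $\cX_is_{ij}=0$. The order of $\delta M$ is at most $m$.
\item Let $m=2$. Restrict all matrices to the diagonal block of one class, and drop the index of $a,\alpha,\Delta,\cX$. If $F$ is an even scalar function as in \eqref{eq:div} with $\cX F=0$, then
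\[
\int_\cO\!\int F\,\sy_2(\delta M)\,e^{-\alpha}=\int_\cO\!\int F\,[B,s]\,e^{-\alpha}+2\int_{\pO}\!\int F\,[r,s]\,e^{-\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By a boundary operator we mean a differential operator followed by restriction to $\pO$. We first show the following.
\begin{itemize}
\item[($*$)] If a boundary operator of order at most $\mu$ vanishes on $\cE$, then the $j$th column of its symbol of order $\mu$ is $j$-odd.
\end{itemize}
Put $\cR_{2l}=L^l|_{\pO}$ and $\cR_{2l+1}=\cR L^l$. Then $\cR_q$ has order $q$, and its coefficient of $\partial_\nn^q$ is an invertible diagonal matrix. By induction on the number of normal derivatives, as for Dirichlet systems \cite[Chapter 2]{LM}, the given operator equals $\sum_{q\le\mu}T_q\cR_q$, with $T_q$ tangential of order at most $\mu-q$. Likewise, finitely many of the $\cR_qu$ can be prescribed arbitrarily for smooth $u$. By (F1) and (F2), the operator vanishes on $D(L^k)$ for large $k$, so $T_q=0$ for even $q$. Since $\sy_{2l+1}(\cR_{2l+1})=\diag((\nn\cdot a_j\xi)\alpha_j^l)$, this proves ($*$).

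(1) The entries of $\sy_{m+2l}(\delta^lM)$ are $(\alpha_i-\alpha_j)^ls_{ij}$, and the orders in $\mathfrak F$ are bounded. So $s_{ij}$ vanishes over $\{a_i\ne a_j\}$, and $\delta M$ has order at most $m+1$. Moreover,
\begin{equation}\label{eq:transport}
\sy_{m+1}(\delta M)_{ij}=\cX_is_{ij}.
\end{equation}
Indeed, over the interior of $\{a_i=a_j\}$ this is the usual formula for a commutator. Over $\{a_i\ne a_j\}$ both sides vanish, the left one because $\delta M\in\mathfrak F$. The union of these two sets is dense. Iterating \eqref{eq:transport}, we find that $\cX_i^ls_{ij}=0$ for large $l$. Thus $s_{ij}$ is a polynomial in time along every integral curve of $\cX_i$.

Suppose that $a_i\not\equiv a_j$. Then the interior $O$ of $\{x\in\cO:s_{ij}(x,\cdot)=0\}$ is nonempty. Let $x$ lie in a geodesically convex ball in $\cO$ that meets $O$. For a nonempty open set of $\xi$, the geodesic from $(x,\xi)$ spends an interval of time in $O$, so $s_{ij}(x,\xi)=0$. Being a polynomial, $s_{ij}(x,\cdot)$ vanishes. Hence the ball is contained in $O$. So $O$ is closed in $\cO$, and $s_{ij}=0$ by connectedness.

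Suppose next that $a_i\equiv a_j$. Applying ($*$) to $\cR\,\delta^lM$ shows that every $\cX_i^ls_{ij}$ is $i$-even. Downward induction with \eqref{eq:descent} gives $\cX_is_{ij}=0$. By \eqref{eq:transport}, $\delta M$ has order at most $m$.

(2) Identify each quadratic form $s_{ij}$ with its symmetric matrix. Write $M=M_0+M_1$, where $(M_0)_{ij}=\nabla\cdot s_{ij}\nabla$ and $M_1$ has order at most one, and put $s'=\sy_1(M_1)$.

Let $\varsigma$ be the real or imaginary part of an entry of $s$ in the block, and put $A=\nabla\cdot\varsigma\nabla$ and $\partial=\nn\cdot a\nabla$. By (1), $[\Delta,A]$ has order at most two. It is real and formally skew-symmetric, so it equals $\zeta\cdot\nabla+\frac12\dv\zeta$ for some vector field $\zeta$. Hence, in the block,
\begin{equation}\label{eq:sub}
\sy_2(\delta M)=\cX s'+[B,s].
\end{equation}

Since $\varsigma$ is even, $\varsigma\nn$ is proportional to $a\nn$. For real smooth $u$ with $\partial u=\partial\Delta u=0$, Green's formula therefore gives
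\[
\int_{\pO}u\,\partial Au=\int_\cO u\,[\Delta,A]u=\frac12\int_{\pO}(\nn\cdot\zeta)u^2 .
\]
Expand $\partial A=T_3\partial\Delta+T_2\Delta+T_1\partial+T_0$, with $T_q$ tangential of order at most $3-q$. The symbol of $\partial A$ is odd, so $T_0$ has order at most two. In the last display the boundary values of $u$ and $\Delta u$ are arbitrary. Hence $T_2=0$ and $T_0+T_0^*$ has order zero, so that $T_0$ has order at most one.

Collect the operators $T_3$ and $T_1$, over all entries and all classes, into block diagonal matrices $\mathbf T_3$ and $\mathbf T_1$. In each block $s=\mathbf T_3\alpha+\sy_2(\mathbf T_1)$. It follows that $\cR M-\mathbf T_3\cR L-\mathbf T_1\cR$ has order at most two, and that its symbol in the block is
\[
(\nn\cdot a\xi)s'-rs+sr .
\]
This operator vanishes on $\cE$, so by ($*$) the even part of $(\nn\cdot a\xi)s'$ is $[r,s]$. Now multiply \eqref{eq:sub} by $Fe^{-\alpha}$, integrate, and apply \eqref{eq:div} to $Fs'$.
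\end{proof}

We turn to the proposition. Of Section \ref{sec:proofmle} we use only \eqref{eq:approx} and \eqref{eq:info}, which rely on Assumption \ref{ass:param}(1) alone.

\emph{Step 1: the law of the sample does not change to first order.} This reduction is in the spirit of \cite{Dou}. By \eqref{eq:approx} and \eqref{eq:info}, $|\dot\HH_n|\le C$ almost surely for all $n$. Let $F$ be a bounded function of $Y_0,\dots,Y_m$, and let $\bar F_n$ be the average of its first $n$ shifts. By stationarity and the ergodic theorem,
\begin{equation}\label{eq:null}
\eta\cdot\partial_\theta\E_\theta F\big|_{\theta^\star}=\E_{\theta^\star}\big[(\bar F_n-\E_{\theta^\star}F)\dot\HH_{n+m}\big]\to0 .
\end{equation}
So the left-hand side is zero.

\emph{Step 2: $\dot P$ is a commutator.} Define words as in the proof of Theorem \ref{thm:sampling}, now for a single model and with the $f_l$ independent of $\theta$. Define \emph{dual words} in the same way, with $P^*$ in place of $P$ and $(\nu_\theta(\cdot,i)/\rho_i)_i$ in place of $\rho$.

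At $\theta^\star$, the closed span of the words and the orthogonal complement of the dual words are admissible and invariant under the label projections. By Lemma \ref{lem:rigid} and Assumption \ref{ass:distinct}, each equals $L^2(V)$ for a coordinate subspace $V$. Since $\rho$ and $\nu_{\theta^\star}$ are positive, both the words and the dual words span dense subspaces of $L^2$. By Lemma \ref{lem:rotate}(3), the values of the words at any $x\in\bO$ span $\R^N$.

For a word $u$, a dual word $v$ and a smooth scalar function $f$, the integral $\int f\,u\cdot v\,dx$ is the expectation of a bounded function of finitely many $Y_j$. By \eqref{eq:null},
\[
\dot u(x)\cdot v(x)+u(x)\cdot\dot v(x)=0,\qquad x\in\bO .
\]
Near a given point, choose $N$ words whose values form a basis, and define the smooth matrix $G(x)$ by $\dot u=Gu$ for these words. Then $\dot v=-G^\top v$ there for all dual words. Hence $(\dot u-Gu)\cdot v=0$ there for all $u$ and $v$, and so $\dot u=Gu$ for all words, by density of the dual words. The local definitions therefore agree, and $G$ is smooth on $\bO$. Applying $\dot u=Gu$ to $\rho$, to the label projections of words, and to $Pu$, we find that $G$ commutes with the label projections and that
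\begin{equation}\label{eq:G}
\dot\rho=G\rho,\qquad \dot P=GP-PG .
\end{equation}

\emph{Step 3: only resonant terms remain.} For $t>0$ put $C_t=\dot P_t-GP_t+P_tG$. Then $C_{t+s}=C_tP_s+P_tC_s$ and $C_h=0$. So $C_{2h}=0$ and $C_tP=C_{t+h}=PC_t$. Thus $C_t$ preserves each generalized eigenspace $\cE_z$ of $P$ with $z\ne0$. These spaces are finite-dimensional and $L$-invariant, and their sum is $\cE$.

For $\psi\in\cE_z$, differentiate the equations $\partial_tP_t\psi=LP_t\psi$ and $\cR P_t\psi=0$ with respect to $\theta$. With $D=\dot L+[L,G]$, this gives
\[
(\partial_t-L)C_t\psi=DP_t\psi,\qquad \cR C_t\psi=-(\dot\cR+\cR G)P_t\psi .
\]
Since $P_t\cE_z=\cE_z$ and $C_t\psi\in\cE_z$, the differential operator $D$ preserves $\cE_z$, and
\begin{equation}\label{eq:bdry}
(\dot\cR+\cR G)\psi=0,\qquad\psi\in\cE .
\end{equation}
On $\cE_z$ we have $\partial_t(e^{-tL}C_t)=e^{-t\delta}D$, so $\int_h^{2h}e^{-t\delta}D\,dt=0$. The entire function $\omega\mapsto\int_h^{2h}e^{-t\omega}dt$ has only simple zeros, at $\omega_k=2\pi\mathrm{i}k/h$ with $k\ne0$. By (F1), the eigenvalues of $\delta$ on the endomorphisms of $\cE_z$ have imaginary parts in $[-2\kappa,2\kappa]$. Consequently
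\[
\prod_{k:\,0<|\omega_k|\le2\kappa}(\delta-\omega_k)\,D=0
\]
on every $\cE_z$. By (F2), this is an identity of differential operators. Hence $\mathfrak F=\operatorname{span}\{\delta^lD:l\ge0\}$ satisfies the hypotheses of Lemma \ref{lem:symbol}, and $D$ is a finite sum
\[
D=\sum_{k\ne0}M^{(k)},\qquad M^{(k)}\in\mathfrak F,\qquad\delta M^{(k)}=\omega_kM^{(k)} .
\]

\emph{Step 4: the diffusion matrices.} We have $\sy_2(D)_{ij}=I_{\{i=j\}}\dot\alpha_i+(\alpha_i-\alpha_j)G_{ij}$. Lemma \ref{lem:symbol}(1) shows that
\begin{equation}\label{eq:Ga}
(a_i-a_j)G_{ij}=0,
\end{equation}
and that all operators in $\mathfrak F$ have order at most two. Fix a class, and let $s^{(k)}$ be the corresponding block of $\sy_2(M^{(k)})$. Then $\sum_ks^{(k)}=\diag(\dot\alpha_i)$ in this block.

In Lemma \ref{lem:symbol}(2) we may take for $F$ any smooth compactly supported function of $\mathbf s=(s^{(k)})_k$. Consider the probability measure on $\bO\times\R^d$ proportional to $e^{-\alpha}(dx+dS)\,d\xi$, where $dS$ is surface measure on $\pO$. Let $\bar w$ and $\bar B$ be the conditional expectations, given $\mathbf s$, of $I_\cO$ and $BI_\cO+2rI_{\pO}$. The lemma then says that
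\[
[\bar B,s^{(k)}]=\bar w\,\omega_k\,s^{(k)}\qquad\text{almost surely, for all }k .
\]
At almost every point of $\cO\times\R^d$ we have $\bar w>0$. There $\hat B=\bar B/\bar w$ is a real matrix with nonnegative off-diagonal entries, and
\begin{equation}\label{eq:periodic}
e^{t\hat B}\diag(\dot\alpha_i)\,e^{-t\hat B}=\sum_{k\ne0}e^{\omega_kt}s^{(k)},\qquad t\in\R .
\end{equation}
Order the regimes so that $\hat B$ is block triangular with irreducible diagonal blocks. Let $B'$ be one of these blocks, with Perron eigenvalue $\lambda$ and positive eigenvector $v$. Let $c'$ be the matching block of $\diag(\dot\alpha_i)$. By \eqref{eq:periodic}, $t\mapsto e^{t(B'-\lambda)}c'v$ is periodic with mean zero. By the Perron--Frobenius theorem, it converges as $t\to\infty$. So it vanishes, and $c'v=0$. As $c'$ is diagonal and $v$ is positive, $c'=0$. We conclude that $\dot a_i=0$ for all $i$.

\emph{Step 5: the drifts and the rates.} Now $D=\dot B+[L,G]$. By \eqref{eq:Ga}, it has order at most one, and $\sy_1(D)_{ij}=\cX_iG_{ij}$. Lemma \ref{lem:symbol}(1), and \eqref{eq:descent} with $f=G_{ij}$, show that $G$ is constant. By \eqref{eq:Ga}, it is block diagonal with respect to the classes.

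Equation \eqref{eq:bdry} now reads $([G,r]-\dot r)\psi=0$ on $\pO$. The space $\cE=P\cE$ is uniformly dense in $C(\C^N)$ by (F2) and Lemma \ref{lem:rotate}(3), so $[G,r]=\dot r$. The left-hand side has zero diagonal and the right-hand side is diagonal, so both vanish. Thus $G$ commutes with $\mathcal A$ and with the label projections, and it is diagonal by Assumption \ref{ass:distinct}. By \eqref{eq:G}, $\dot U_i=-2G_{ii}$ is constant, and hence $\dot b_i=0$.

It follows that $D$ is multiplication by $c=(\rho_i\dot q_{ij}/\rho_j)_{i,j}$. By Lemma \ref{lem:symbol}(1) with $m=0$, this matrix is constant and block diagonal. For $\psi\in\cE$ we have $0=\cR c\psi=[c,r]\psi$ on $\pO$, so $c$ commutes with $r$ as well. Hence $c_{ij}=0$ unless $i\sim j$. \qed

\begin{thebibliography}{99}

\bibitem{BWL} C. Balsells-Rodas, Y. Wang and Y. Li, On the identifiability of switching dynamical systems, \emph{Proceedings of the 41st International Conference on Machine Learning}, 2024.

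\bibitem{BP} L. E. Baum and T. Petrie, Statistical inference for probabilistic functions of finite state Markov chains, \emph{Annals of Mathematical Statistics}, \textbf{37} (1966), 1554--1563.

\bibitem{BRR} P. J. Bickel, Y. Ritov and T. Ryd\'en, Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models, \emph{Annals of Statistics}, \textbf{26} (1998), 1614--1635.

\bibitem{BK} D. Blackwell and L. Koopmans, On the identifiability problem for functions of finite Markov chains, \emph{Annals of Mathematical Statistics}, \textbf{28} (1957), 1011--1015.

\bibitem{Bla} P. G. Blackwell, Random diffusion models for animal movement, \emph{Ecological Modelling}, \textbf{100} (1997), 87--102.

\bibitem{BS} M. Bladt and M. S{\o}rensen, Statistical inference for discretely observed Markov jump processes, \emph{Journal of the Royal Statistical Society, Series B}, \textbf{67} (2005), 395--410.

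\bibitem{BG} T. P. Branson and P. B. Gilkey, The asymptotics of the Laplacian on a manifold with boundary, \emph{Communications in Partial Differential Equations}, \textbf{15} (1990), 245--272.

\bibitem{C1} Y. Cheng, Nonparametric inference for semigroup blocks of switching diffusions, preprint, 2026, arXiv:2607.22183.

\bibitem{C2} Y. Cheng, Filter stability and local asymptotic normality for hidden switching diffusions, preprint, 2026, arXiv:2612.21780.

\bibitem{CM} Y. Cheng and H. Masuda, Statistical inference for ergodic diffusion with Markovian switching, 2024, arXiv:2410.11333.

\bibitem{Dou} R. Douc, Non singularity of the asymptotic Fisher information matrix in hidden Markov models, preprint, 2005.

\bibitem{DMR} R. Douc, \'E. Moulines and T. Ryd\'en, Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime, \emph{Annals of Statistics}, \textbf{32} (2004), 2254--2304.

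\bibitem{GHR} E. Gobet, M. Hoffmann and M. Rei{\ss}, Nonparametric estimation of scalar diffusions based on low frequency data, \emph{Annals of Statistics}, \textbf{32} (2004), 2223--2253.

\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Introduction to the Theory of Linear Nonselfadjoint Operators}, American Mathematical Society, 1969.

\bibitem{HS} L. P. Hansen and J. A. Scheinkman, Back to the future: generating moment implications for continuous-time Markov processes, \emph{Econometrica}, \textbf{63} (1995), 767--804.

\bibitem{IAK} H. Ito, S. Amari and K. Kobayashi, Identifiability of hidden Markov information sources and their minimum degrees of freedom, \emph{IEEE Transactions on Information Theory}, \textbf{38} (1992), 324--333.

\bibitem{Kah} W. Kahan, Spectra of nearly Hermitian matrices, \emph{Proceedings of the American Mathematical Society}, \textbf{48} (1975), 11--17.

\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications, Vol.~I}, Springer, 1972.

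\bibitem{ML} B. T. McClintock and M. E. Lander, A multistate Langevin diffusion for inferring behavior-specific habitat selection and utilization distributions, \emph{Ecology}, \textbf{105} (2024), e4186.

\bibitem{Nic} R. Nickl, Consistent inference for diffusions from low frequency measurements, \emph{Annals of Statistics}, \textbf{52} (2024), 519--549.

\bibitem{Phi} P. C. B. Phillips, The problem of identification in finite parameter continuous time models, \emph{Journal of Econometrics}, \textbf{1} (1973), 351--362.

\bibitem{RP} L. C. G. Rogers and J. W. Pitman, Markov functions, \emph{Annals of Probability}, \textbf{9} (1981), 573--582.

\bibitem{Spe} J. M. O. Speakman, Two Markov chains with a common skeleton, \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, \textbf{7} (1967), 224.

\bibitem{SF} T. Stumpf-F\'etizon, K. {\L}atuszy\'nski, J. Palczewski and G. Roberts, Exact Bayesian inference for Markov switching diffusions, preprint, 2025.

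\bibitem{YZ} G. G. Yin and C. Zhu, \emph{Hybrid Switching Diffusions: Properties and Applications}, Springer, 2010.

\end{thebibliography}
\end{document}
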